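# A SHORT PROOF OF DANIEL'S THEOREM ON APPROXIMATE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When a minimization problem is replaced by a sequence of discrete ones, one wants to know that the discrete answers approach a true answer. Daniel [5, Theorem 2.1] proved this for a lower semicontinuous functional on a compact set, under two one-sided consistency conditions. His proof quotes an existence theorem, compares the minimum values, and then makes a separate compactness argument for the discrete solutions.

In Section 2 we prove the full theorem from the definitions, quoting no other result. A single observation about minimizing sequences gives existence, identifies the limit points, and yields convergence when the minimizer is unique. The discretization enters through one line of inequalities. The gain here is modest and lies in the arrangement: both ingredients are old, and we do not claim to improve on every version in print.

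Section 3 deduces Daniel's whole-space theorem under his growth and stability conditions. The larger saving comes in Section 4, on his difference scheme for continuous, coercive integrands that are convex in the derivative and satisfy a uniform continuity condition. There one estimate gives both consistency conditions and lower semicontinuity, and his assumption of a $C^1$ minimizer is not needed.

## 2. THE PROBLEM ON A W-COMPACT SET

Let $E$ be a normed space carrying a second topology $W$, and let $f:E\to(-\infty,+\infty]$. As in the proofs in [5], W-compactness, W-lower semicontinuity and W-limit points are understood through sequences and subsequences. Limit points are taken in the set over which we minimize; this is automatic when $W$ is Hausdorff.

Fix a set $B\subset E$ on which $f$ takes at least one finite value. Problem **MPB** is to minimize $f$ over $B$.

**Definition 2.1.** A *discretization* is a sequence of normed spaces $E_n$, together with functionals $f_n:E_n\to\mathbb R$ and maps $p_n:E_n\to E$ and $r_n:E\to E_n$.

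**Definition 2.2.** The discretization is *consistent* if the following hold.

(C1) If MPB has solutions, then at least one of them, $\hat u$, satisfies $\limsup f_n(r_n\hat u)\le f(\hat u)$.

(C2) If $u_n\in E_n$ and $p_nu_n\in B$ for all $n$, then $\limsup\,[f(p_nu_n)-f_n(u_n)]\le0$.

The data of the discrete problem **MPB$_n$** are sets $B_n\subset E_n$ on which $f_n$ is bounded below, with $p_nB_n\subset B$ and $r_nB\subset B_n$, and positive numbers $\varepsilon_n\to0$. A solution is a point $\hat u_n\in B_n$ such that
$$f_n(\hat u_n)\le\inf_{B_n}f_n+\varepsilon_n .$$

**Theorem 2.1 (Daniel).** *Let $B$ be W-compact, let $f$ be W-lower semicontinuous on $B$, and let the discretization be consistent. Then MPB and MPB$_n$ have solutions, and any solutions $\hat u_n$ of MPB$_n$ satisfy*
$$\lim f(p_n\hat u_n)=\lim f_n(\hat u_n)=\min_B f .$$
*The sequence $p_n\hat u_n$ has W-limit points, and each of them solves MPB. If MPB has only one solution, the whole sequence W-converges to it.*

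*Proof.* Put $m=\inf_Bf$, and call a sequence $v_n$ in $B$ *minimizing* if $f(v_n)\to m$. Then

$$\text{every minimizing sequence has W-limit points, and they all solve MPB.}\tag{$*$}$$

Indeed, compactness provides a limit point, and semicontinuity gives $f(v)\le m$ at every limit point $v$.

Minimizing sequences exist, so MPB is solvable and $m$ is finite. Take $\hat u$ as in (C1). MPB$_n$ is solvable because $\inf_{B_n}f_n$ is finite and $\varepsilon_n>0$. Using in turn $p_n\hat u_n\in B$, (C2), $r_n\hat u\in B_n$ and (C1), we get
$$m\le f(p_n\hat u_n)\le f_n(\hat u_n)+o(1)\le f_n(r_n\hat u)+o(1)\le m+o(1).\tag{2.1}$$
Hence $f(p_n\hat u_n)$ and $f_n(\hat u_n)$ tend to $m$, and $(*)$ applies to $p_n\hat u_n$.

If infinitely many terms $p_n\hat u_n$ lie outside a W-neighborhood of $\hat u$, then $(*)$ applied to those terms gives a solution other than $\hat u$. This proves the last assertion. Q.E.D.

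**Remark.** The hypothesis in [5] that $f$ is bounded below was not used. The proof also holds word for word if compactness and semicontinuity are defined by open sets and "limit point" means cluster point.

**Remark.** For real valued $f$, statement $(*)$ is itself a case of the theorem. Take $E_n=E$, $B_n=B$, $f_n=f$, identity maps, and $\varepsilon_n=f(v_n)-m+1/n$. Thus any proof of the theorem establishes $(*)$, and the only additional estimate we need for a general discretization is (2.1).

Statement $(*)$ is the classical direct method of Weierstrass; see [3, §§2.1, 2.3]. The chain (2.1) is Daniel's comparison in compressed form. The closest later treatment known to us is that of Schumacher and Wardetzky [7, §2.1], who use one-sided consistency errors to compare first infima, then sets of near minimizers, and then their Kuratowski upper limits. Other general theories appear in [4, 6, 9]; we have not compared their proofs with the one above.

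The convergence theorem for $\Gamma$-limits [3, §2.4] rests on a similar comparison, but Daniel's hypotheses do not give $\Gamma$-convergence to $f$. For example, take $f=0$ on $B=[0,1]$, with $E_n=\{0\}$ and with $f_n,p_n,r_n$ all zero. This discretization is consistent, although it approximates no point of $B$ except $0$.

## 3. THE PROBLEM ON THE WHOLE SPACE

Let **MPE** and **MPE$_n$** denote the problems above with $B=E$ and $B_n=E_n$. In particular, each $f_n$ is bounded below on $E_n$. Write $S_R=\{u:\|u\|\le R\}$. In this section (C2) is required only of sequences for which $\|p_nu_n\|$ is bounded. The following three notions come from [5].

**Definition 3.1.** The functional $f$ satisfies a *T-condition* if there are $R_0>0$ and $u_0\in S_{R_0}$ such that $f>f(u_0)$ outside $S_{R_0}$.

**Definition 3.2.** The discretization has *uniform growth* if $\|u_n\|_n$ is bounded whenever $f_n(u_n)$ is bounded above.

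**Definition 3.3.** The discretization is *stable* if $\|p_nu_n\|\le A\|u_n\|_n$, with $A$ independent of $n$ and $u_n$.

**Theorem 3.1 (Daniel).** *Suppose that every $S_R$ is W-compact, that $f$ is W-lower semicontinuous and satisfies a T-condition, and that the discretization is consistent, stable and of uniform growth. Then all conclusions of Theorem 2.1 hold for MPE and MPE$_n$.*

*Proof.* By $(*)$, $f$ attains its minimum over $S_{R_0}$. By the T-condition, the minimizers over $E$ are exactly the minimizers over $S_R$, for any $R\ge R_0$. Take $\hat u$ as in (C1), and any solutions $\hat u_n$, which exist as before.

The numbers $f_n(r_n\hat u)$ are bounded above, and hence so are the numbers $f_n(\hat u_n)\le f_n(r_n\hat u)+\varepsilon_n$. By uniform growth and stability, some ball $B=S_R$ with $R\ge R_0$ contains every $p_nr_n\hat u$ and every $p_n\hat u_n$.

Now apply Theorem 2.1 with $B_n=\{\hat u_n,r_n\hat u\}$, replacing $r_n$ by the constant map with value $r_n\hat u$. Every W-limit point in $E$ is covered, since $R$ may be enlarged to include it. Q.E.D.

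**Remark.** The reduction in [5] takes balls for the sets $B_n$ and leaves the inclusion $r_nB\subset B_n$ unchecked. With constant maps it is automatic. The convergence statements also apply to exact discrete minimizers when these exist, since they solve the discrete problems for every positive $\varepsilon_n$.

## 4. AN EXAMPLE: THE CALCULUS OF VARIATIONS

Fix $1<p<\infty$. Let $E$ consist of the absolutely continuous functions on $[0,1]$ with $u(0)=u(1)=0$ and $\|u\|=\|\dot u\|_{L_p}<\infty$. Let $W$ be the weak $L_p$ topology on derivatives.

Put $h=1/n$ and $t_i=ih$. Let $E_n$ be the space of grid functions vanishing at $t_0$ and $t_n$. Let $r_n$ be restriction to the grid and $p_n$ piecewise linear interpolation, and set $\|u_n\|_n=\|p_nu_n\|$. The functionals are
$$f(u)=\int_0^1g(t,u,\dot u)\,dt,\qquad f_n(u_n)=h\sum_{i=1}^n g\Big(t_{i-1},u_{n,i-1},\frac{u_{n,i}-u_{n,i-1}}h\Big).$$

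**Assumptions.**

(a) The function $g:[0,1]\times\mathbb R^2\to\mathbb R$ is continuous, and convex in its last variable.

(b) There are constants $a$ and $b>0$ such that $g(t,v,w)\ge a+b|w|^p$.

(c) There are constants $c,d\ge0$ and a continuous function $s$ such that
$$|g(t,v,w)-g(t',v',w)|\le(c+d|w|^p)\,|s(t,v)-s(t',v')| .$$

Theorem 4.1 of [5] assumes in addition that $g$ is differentiable in $w$ and that some minimizer is $C^1$. Under either set of assumptions $f$ may take the value $+\infty$, which is why we allowed it in Section 2.

By Hölder's inequality, every $u\in S_R$ satisfies
$$|u(t)-u(t')|\le R|t-t'|^{1-1/p},\qquad |u(t)|\le R.\tag{4.1}$$
A W-convergent sequence is bounded in $E$ by the uniform boundedness principle. It also converges pointwise, since $u(t)=\int_0^t\dot u$, and therefore uniformly, by (4.1).

**Proposition 4.1.** *Under (a)–(c), for each $R$ there are numbers $\delta_n\to0$ such that*
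$$f_n(r_nu)\le f(u)+\delta_n\quad(u\in S_R),\qquad f(p_nu_n)\le f_n(u_n)+\delta_n\quad(p_nu_n\in S_R).$$

*Proof.* Let $\tau_n(t)=t_{i-1}$ on $[t_{i-1},t_i)$, and set
$$F_n(u)=\int_0^1g\big(\tau_n(t),u(\tau_n(t)),\dot u(t)\big)\,dt .$$
By (4.1) and the uniform continuity of $s$ on $[0,1]\times[-R,R]$,
$$\omega_n=\sup_{u\in S_R,\ 0\le t<1}\big|s(t,u(t))-s(\tau_n(t),u(\tau_n(t)))\big|\longrightarrow0 .$$
Put $\delta_n=(c+dR^p)\omega_n$. Integrating (c) gives $F_n\le f+\delta_n$ and $f\le F_n+\delta_n$ on $S_R$.

The difference quotient of $u$ over a cell is the mean of $\dot u$ there, so Jensen's inequality on each cell gives $f_n(r_nu)\le F_n(u)$. This proves the first inequality. The second follows from $F_n(p_nu_n)=f_n(u_n)$. Q.E.D.

**Proposition 4.2.** *Under (a)–(c), $f$ is W-lower semicontinuous.*

*Proof.* Let $v_k$ W-converge to $u$, and choose $R$ with all $v_k\in S_R$. For fixed $n$, the number $f_n(r_nv)$ depends continuously on finitely many values of $v$. Hence Proposition 4.1 gives
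$$f_n(r_nu)=\lim_kf_n(r_nv_k)\le\liminf_kf(v_k)+\delta_n .$$
The left side is the integral of $g\big(\tau_n,\,u\circ\tau_n,\,(p_nr_nu)'\big)$. This function is at least $a$, and it tends to $g(t,u(t),\dot u(t))$ at every irrational $t$ where $u$ is differentiable. Fatou's lemma therefore gives $f(u)\le\liminf_kf(v_k)$. Q.E.D.

**Theorem 4.1.** *Assume (a)–(c), and let $f_n(\hat u_n)\le\inf_{E_n}f_n+o(1)$. Then $f$ attains its minimum on $E$, and both $f(p_n\hat u_n)$ and $f_n(\hat u_n)$ tend to that minimum. The sequence $p_n\hat u_n$ has W-limit points, all of which minimize $f$. If the minimizer is unique, then $p_n\hat u_n$ converges to it uniformly, with weak convergence of the derivatives in $L_p$.*

*Proof.* Differentiation identifies $S_R$ with a closed, bounded, convex subset of the reflexive space $L_p$, so $S_R$ is W-compact. By (b),
$$f(u)\ge a+b\|u\|^p,\qquad f_n(u_n)\ge a+b\|u_n\|_n^p .$$
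Since $f(0)$ is finite, these bounds give the T-condition, uniform growth, and a lower bound for each $f_n$. Stability holds with $A=1$. Propositions 4.1 and 4.2 give consistency and semicontinuity, so Theorem 3.1 applies. Q.E.D.

**Remark.** Dropping the $C^1$ hypothesis admits further problems. For $p=2$, the integrand
$$g(t,v,w)=\big(\max\{|w|-1,0\}\big)^2+\big(v-\min\{t,1-t\}\big)^2$$
satisfies (a)–(c). Its only minimizer is $\min\{t,1-t\}$, which has a corner.

The devices of this section have precedents. Balci, Ortner and Storn [1] apply Jensen's inequality to an integrand frozen on each cell, in their analysis of Crouzeix–Raviart elements. Pairing Jensen's inequality with Fatou's lemma is standard in work on the Lavrentiev gap [2]. Proving semicontinuity by averaging, under a condition like (c), is an idea of Serrin [8]. Here Daniel's own restriction maps do the averaging, so the consistency estimate also replaces the semicontinuity theorem quoted in [5].
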